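# A Short Proof of Parameter Convergence for Kernel Estimators over Embedded Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paruchuri, Guo and Kurdila studied adaptive estimation with a continuous, strictly positive definite kernel on a compact embedded manifold. They showed that a trajectory is persistently exciting if, in every sufficiently late time window of a fixed length, it spends a fixed positive time in a small ball around each of finitely many kernel centers. They also bounded the limiting error of a dead-zone estimator by a multiple of the approximation error. This paper gives short, self-contained proofs of both results. The first follows by taking an infimum in a sampling inequality, with the same excitation constant. The second follows because the unforced error equation loses a fixed fraction of its energy in every window, while the dead zone acts only as a bounded input. The argument also gives exponential decay of the transient and allows any dead-zone width, which then enters the bound. The decay factor is obtained by compactness and is not given in closed form.

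## I. Introduction

An adaptive estimator can track the state of a system without learning the nonlinearity that drives it. The usual hypothesis that rules this out is persistence of excitation (PE). When the regressors are kernel functions, PE can be replaced by a geometric requirement: the state must keep returning to the kernel centers. This paper gives a short route from that requirement to PE and to bounds on the estimation error.

### A. Earlier Work on Excitation and Convergence

Morgan and Narendra [2] and Anderson [3] related PE to uniform asymptotic and exponential stability of the linear error equations of adaptive identification. Exponential stability is the standard source of robustness to bounded perturbations, and the texts [4], [5] use it in this way. Ioannou and Sun [5] also treat dead-zone laws with PE regressors. Artstein [6] characterized uniform asymptotic stability by applying LaSalle's invariance principle to limiting equations. Delli Priscoli, Marconi and Isidori [7] use an excitation hypothesis on a limit set in adaptive regulation.

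Kurdila, Narcowich and Ward [8] showed that radial basis functions are persistently excited when neighborhoods of their centers are visited regularly. Related criteria are due to Gorinevsky [9] and to Lu and Başar [10]. Wang and Hill [11] combine such a criterion with the classical exponential stability theorem and a perturbation argument. A recent account of that approach appears in [12].

Guo, Paruchuri and Kurdila [13] study two notions of PE in a reproducing kernel Hilbert space (RKHS). Building on this work and on [8], the paper [1] proves two principal results on manifolds:

- Theorem 4 of [1] derives PE from regular visits. Its proof uses continuity of eigenvalues, extreme values on geodesic balls, connectedness of those balls, and the intermediate value theorem.
- Theorem 5 of [1] bounds the limiting error of a dead-zone estimator. Its proof converts one notion of PE into the other by a quoted theorem. It then applies Barbalat's lemma to a piecewise quadratic Lyapunov function and finishes with a three-term integral estimate.

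The convergence statement in Corollary 1 of [1] relies on a further quoted theorem.

### B. Summary of Results

We prove these three statements in the setting of [1], without using any lemma of that paper or any stability theorem for PE systems.

Theorem 1 is the PE criterion. We keep the sampling matrix of [8], [1], but a single infimum replaces the topological part of the argument.

The larger simplification is in the error analysis, which does not pass through PE at all. If a solution of the unforced error equation loses no energy during a window, its function error vanishes at a point of every ball, so the solution is zero. Compactness makes the energy loss uniform. The dead zone and the approximation error are bounded inputs, and variation of constants completes the proof. The resulting inequality, Theorem 2, yields both the convergence statement and the ultimate bound.

The compactness step is a finite-window form of the LaSalle–Artstein method [6], and the perturbation step is classical [4], [5], [11]. Our contribution is to apply them directly to the visiting condition. This removes the conversion between PE notions, Barbalat's lemma, and the separate Lyapunov analysis of the dead zone.

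Section II fixes the setting. Section III proves the PE criterion, and Section IV proves the error bounds. Section V gives two examples, and Section VI concludes.

## II. Background on Adaptive Estimation in RKHS

### A. Kernels and Native Spaces

Throughout, $M$ is a compact smooth Riemannian manifold, regularly embedded in $\mathbb R^d$, with distance $d_M$. The kernel $\mathcal R:M\times M\to\mathbb R$ is continuous, symmetric and strictly positive definite, and $\mathcal H$ is its RKHS. Fix distinct centers $x_1,\dots,x_n\in M$, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto

$$\mathcal H_n:=\operatorname{span}\{\mathcal R(x_i,\cdot):1\le i\le n\}.$$

In [1] these spaces are written $R_M(\mathcal H_X)$ and $R_M(\mathcal H_{\Omega_n})$. Norms of functions are taken in $\mathcal H$ unless marked otherwise, and norms of vectors are Euclidean.

Put $k(y):=\Pi\,\mathcal R(y,\cdot)$. The reproducing property gives

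$$g(y)=\langle g,k(y)\rangle\quad(g\in\mathcal H_n),\qquad \|k(y)\|\le\bar k:=\max_{y'\in M}\mathcal R(y',y')^{1/2}.$$

Since $\|\mathcal R(y,\cdot)-\mathcal R(y',\cdot)\|^2=\mathcal R(y,y)-2\mathcal R(y,y')+\mathcal R(y',y')$, the map $k$ and all functions in $\mathcal H$ are continuous.

### B. The Plant and the Estimator

The plant is

$$\dot x=Ax+Bf(x),\tag{1}$$

where $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^d\setminus\{0\}$ are known, $f\in\mathcal H$ is unknown, and $x(t)\in M$ for all $t\ge0$. The right side of (1) is continuous on the compact set $M$, so we may fix $\ell$ with $\|\dot x(t)\|\le\ell$ for all $t$.

Choose a gain $\Gamma>0$, a Hurwitz matrix $A_0$, and a symmetric positive definite $P$ such that $Q:=-(A_0^TP+PA_0)$ is positive definite. With $e:=x-\hat x$, the estimates $\hat x(t)\in\mathbb R^d$ and $\hat f(t)\in\mathcal H_n$ evolve by

$$
\begin{aligned}
\dot{\hat x}&=Ax-A_0e+B\langle\hat f,k(x)\rangle,\\
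\dot{\hat f}&=\Gamma^{-1}\big(B^TP(e-r)\big)\,k(x).
\end{aligned}\tag{2}
$$

Here $r(t)$ is a measurable signal with values in $[-\Phi,\Phi]^d$, for some $\Phi\ge0$. A solution of (2) is locally absolutely continuous and satisfies the equations almost everywhere.

Both finite-dimensional estimators of [1] have this form.

- The *gradient law* has $A_0=A$, with $A$ Hurwitz, and $\Phi=0$.
- The *dead-zone law* has $A_0=-\lambda_AI$ with $\lambda_A>0$, $P=I$, and $r=\Phi\sigma(e)$. The saturation $\sigma$ takes values in $[-1,1]^d$, and we use no other property of it. This choice of $A_0$ is the normalization made in the proof of [1, Theorem 5].

### C. Two Notions of Excitation

The following are the definitions of [1], [13] for the space $\mathcal H_n$.

**Definition 1.** The trajectory is *PE-1* if there are $T\ge0$ and $\Delta,\delta,\gamma_1>0$ such that, for every $t\ge T$ and $g\in\mathcal H_n$, some $s\in[t,t+\Delta]$ satisfies

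$$\Big|\int_s^{s+\delta}g(x(\tau))\,d\tau\Big|\ge\gamma_1\|g\|.$$

**Definition 2.** The trajectory is *PE-2* if there are $T\ge0$ and $\Delta,\gamma_2>0$ such that, for every $t\ge T$ and $g\in\mathcal H_n$,

$$\int_t^{t+\Delta}g(x(\tau))^2\,d\tau\ge\gamma_2\|g\|^2.$$

## III. The Sufficient Condition for PE

For $\epsilon>0$, let $N_i:=\{y\in M:d_M(x_i,y)\le\epsilon\}$. For points $y_1,\dots,y_n\in M$, let $S(y_1,\dots,y_n)$ be the matrix with $(i,j)$ entry $\mathcal R(x_j,y_i)$. The Gram matrix $G:=S(x_1,\dots,x_n)$ has extreme eigenvalues $0<\underline\lambda\le\bar\lambda$.

Call $\epsilon$ *admissible* if there is $\theta>0$ such that

$$\|S(y_1,\dots,y_n)\alpha\|\ge\theta\|\alpha\|\qquad\text{for all }\alpha\in\mathbb R^n\text{ and all }y_i\in N_i.$$

Every radius allowed in [1] is admissible. That paper also requires $2\epsilon$ to be less than the separation of the centers, which we do not need to assume.

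**Lemma 1.** *Every sufficiently small $\epsilon$ is admissible. For any admissible $\epsilon$, the balls $N_i$ are disjoint, and with $\kappa:=\theta/\bar\lambda^{1/2}$,*

$$\sum_{i=1}^n g(y_i)^2\ge\kappa^2\|g\|^2\qquad\text{for all }g\in\mathcal H_n\text{ and all }y_i\in N_i.\tag{3}$$

*Proof.* Write $S=S(y_1,\dots,y_n)$. For small $\epsilon$, continuity makes every entry of $S-G$ at most $\underline\lambda/(2n)$ in magnitude, so $\|S\alpha\|\ge\underline\lambda\|\alpha\|/2$.

Now let $\epsilon$ be any admissible radius. A point common to two balls would give a matrix $S$ with two equal rows, which is impossible. For $g=\sum_j\alpha_j\mathcal R(x_j,\cdot)$ we have $S\alpha=(g(y_i))_i$ and $\|g\|^2=\alpha^TG\alpha\le\bar\lambda\|\alpha\|^2$. This gives (3). ∎

**Condition 1.** The radius $\epsilon$ is admissible, and there are $T\ge0$ and $\Delta>0$ such that

$$I_i(t):=\{s\in[t,t+\Delta]:x(s)\in N_i\}$$

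is nonempty for every $t\ge T$ and every $i$.

**Theorem 1** ([1, Theorem 4]). *Suppose that Condition 1 holds and that every $I_i(t)$ with $t\ge T$ has Lebesgue measure at least $\tau_0>0$. Then the trajectory is PE-2, with $\gamma_2=\tau_0\theta^2/\bar\lambda$.*

*Proof.* The sets $I_i(t)$ are disjoint, and the points $y_i$ in (3) vary independently. Hence

$$\int_t^{t+\Delta}g(x(\tau))^2\,d\tau\ \ge\ \tau_0\sum_{i=1}^n\inf_{N_i}g^2\ \ge\ \tau_0\kappa^2\|g\|^2.\qquad∎$$

This is the constant obtained in [1]. The next statement is the first half of [1, Corollary 1]. We include it for completeness and do not use it later.

**Corollary 1.** *Under Condition 1, the trajectory is PE-1.*

*Proof.* Put $a:=\kappa/\sqrt n$. Since $x$ is Lipschitz and $M$ is compact, $k\circ x$ is uniformly continuous. Choose $\delta>0$ so that $\|k(x(\tau))-k(x(s))\|\le a/2$ whenever $|\tau-s|\le\delta$.

Given $t\ge T$ and $g\in\mathcal H_n$, apply (3) to one visited point in each ball. This produces $s\in[t,t+\Delta]$ with $|g(x(s))|\ge a\|g\|$. On $[s,s+\delta]$, the function $g\circ x$ stays within $a\|g\|/2$ of $g(x(s))$. Thus PE-1 holds with $\gamma_1=a\delta/2$. ∎

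Uniform continuity of $k\circ x$ is equivalent to the equicontinuity hypothesis in [1]. That hypothesis is therefore automatic in this setting.

## IV. Consequences for the Estimation Error

We allow $f$ to be any element of $\mathcal H$, which may be infinite-dimensional. Write $v:=f-\Pi f$ for the approximation error and $g(t):=\Pi f-\hat f(t)$ for the parameter error. Give $\mathbb R^d\times\mathcal H_n$ the energy norm

$$\|(e,g)\|_*^2:=e^TPe+\Gamma\|g\|^2.$$

Subtracting (2) from (1), we find that $z:=(e,g)$ satisfies

$$\dot z=L(x(t))z+w(t),\tag{4}$$

where

$$
L(y)\begin{pmatrix}e\\ g\end{pmatrix}:=\begin{pmatrix}A_0e+B\langle g,k(y)\rangle\\ -\Gamma^{-1}(B^TPe)\,k(y)\end{pmatrix},
\qquad
w:=\begin{pmatrix}Bv(x)\\ \Gamma^{-1}(B^TPr)\,k(x)\end{pmatrix}.
$$

The dead zone appears only in the input $w$, and

$$\|w(t)\|_*\le c_1|v(x(t))|+c_2\Phi,\qquad c_1:=(B^TPB)^{1/2},\quad c_2:=\bar k\,\|PB\|\,(d/\Gamma)^{1/2}.\tag{5}$$

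Consider the unforced equation $\dot z=L(y(s))z$ along any continuous path $y$ in $M$. The cross terms in the derivative of the energy cancel, leaving

$$\frac{d}{ds}\|z\|_*^2=-e^TQe\le0.\tag{6}$$

**Lemma 2.** *Let $\epsilon$ be admissible, and let $\mathcal P$ be the set of $\ell$-Lipschitz paths $y:[0,\Delta]\to M\subset\mathbb R^d$ that meet every $N_i$. There is $\rho\in(0,1)$ such that, for every $y\in\mathcal P$, every solution of $\dot z=L(y(s))z$ satisfies*

$$\|z(\Delta)\|_*\le\rho\,\|z(0)\|_*.$$

*Proof.* We may assume that $\mathcal P$ is nonempty. The sets $M$ and $N_i$ are compact, so $\mathcal P$ is closed under uniform limits. By the Arzelà–Ascoli theorem, $\mathcal P$ is compact. The endpoint $z(\Delta)$ depends continuously on $(y,z(0))$, by Grönwall's inequality. Since $\mathbb R^d\times\mathcal H_n$ is finite-dimensional, $\|z(\Delta)\|_*$ attains a maximum over $y\in\mathcal P$ and $\|z(0)\|_*=1$. By (6), this maximum is at most $1$.

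Suppose that it equals $1$, and take a maximizing path and solution. Then (6) forces $e\equiv0$. The second component of the equation now shows that $g$ is constant. Because $B\ne0$, the first component shows that $g$ vanishes along the path $y$. This path meets every $N_i$, so $g=0$ by (3). Hence $z(0)=0$, a contradiction. ∎

**Theorem 2.** *Suppose that Condition 1 holds, and let $\rho$ be as in Lemma 2. For every $\Phi\ge0$, every solution of (2), and all $t\ge t_0\ge T$,*

$$\|z(t)\|_*\le\rho^{\lfloor(t-t_0)/\Delta\rfloor}\|z(t_0)\|_*+\frac{\Delta}{1-\rho}\Big(c_1\sup_{s\ge t_0}|v(x(s))|+c_2\Phi\Big).\tag{7}$$

*Proof.* Let $\Psi(t,s)$ be the transition operator of $\dot z=L(x(t))z$. For $t\ge s\ge T$, split $[s,t]$ into windows of length $\Delta$ and a shorter remainder. On each window, a time shift of $x$ belongs to $\mathcal P$. Applying Lemma 2 on the windows and (6) on the remainder gives

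$$\|\Psi(t,s)\|_*\le\rho^{\lfloor(t-s)/\Delta\rfloor}.$$

Insert this bound and (5) into

$$z(t)=\Psi(t,t_0)z(t_0)+\int_{t_0}^t\Psi(t,s)w(s)\,ds,$$

and use $\int_0^\infty\rho^{\lfloor u/\Delta\rfloor}du=\Delta/(1-\rho)$. ∎

The remaining conclusions of [1, Corollary 1 and Theorem 5] are special cases.

**Corollary 2.** *Suppose that Condition 1 holds.*

*(a) If $f\in\mathcal H_n$ and the gradient law is used, then $\|x(t)-\hat x(t)\|$ and $\|f-\hat f(t)\|$ tend to zero exponentially.*

*(b) Let $f\in\mathcal H$ and $T_1\ge0$, and let $U$ be the closure of $\{x(t):t\ge T_1\}$. If the dead-zone law is used with $\Phi=\|B\|\,\|v\|_{C(U)}/\lambda_A$, then*

$$\limsup_{t\to\infty}\|x(t)-\hat x(t)\|\le\hat c\,\|v\|_{C(U)},\qquad \limsup_{t\to\infty}\|\Pi f-\hat f(t)\|\le\check c\,\|v\|_{C(U)},$$

*where*

$$\hat c=\frac{\Delta\|B\|}{1-\rho}\Big(1+\frac{\bar k\,\|B\|\sqrt d}{\lambda_A\sqrt\Gamma}\Big),\qquad\check c=\frac{\hat c}{\sqrt\Gamma}.$$

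*Proof.* For (a), set $v=0$ and $\Phi=0$ in (7). For (b), set $P=I$ and $t_0=\max(T,T_1)$ in (7), and let $t\to\infty$. ∎

Remarks on Theorem 2 and Corollary 2:

1. The factor $\rho$ depends only on $M$, the kernel, the centers, and $\epsilon,\Delta,\ell,A_0,B,P,\Gamma$. The same constants therefore serve for all $f$ and all initial data whose trajectories obey the speed bound $\ell$ and Condition 1 with the given $\epsilon$ and $\Delta$.

2. The width $\Phi$ need not be matched to the unknown quantity $\|v\|_{C(U)}$. In particular, (7) with $\Phi=0$ bounds the error of the gradient law when $f\notin\mathcal H_n$.

3. The compactness argument gives no closed formula for $\rho$. The statement of [1, Theorem 5] asserts the existence of $\hat c$ and $\check c$, which is what Corollary 2 establishes. The proof in [1] also displays formulas for them, involving the Gram matrix and the PE-1 constants. We do not recover those formulas. The second example below shows that the one for $\hat c$ needs correction.

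## V. Examples

Suppose first that $x$ is periodic and that the centers are distinct points of its orbit. Condition 1 holds for every admissible radius, with $T=0$ and $\Delta$ equal to the period. Thus Theorem 2 applies to every such choice of centers.

The next example shows that the state error need not tend to zero when $f\notin\mathcal H_n$. Let $M$ be the unit circle in $\mathbb R^2$, and take

$$\mathcal R(y,y')=\tfrac14\exp(-\|y-y'\|^2),\qquad A=A_0=-I,\qquad B=x_*=(1,0)^T.$$

Use the single center $x_1=(0,1)^T$. Every radius is admissible because the kernel has a positive minimum, so we may choose $\epsilon$ with $N_1=M$.

The function $(I-\Pi)\mathcal R(x_*,\cdot)$ is nonzero, and its value at $x_*$ is its squared norm. Let $f$ be the multiple of this function with $f(x_*)=1$. Then $x\equiv x_*$ solves (1), $v=f$, and $\Phi=\|v\|_{C(U)}=1$ in Corollary 2(b). For the usual saturation, $e=x_*$ gives $e-\Phi\sigma(e)=0$, so $\hat x\equiv0$, $\hat f\equiv0$ solves (2).

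The state error has constant norm $1$, and any valid $\hat c$ must be at least $1$. The expression $\|B\|(\bar\lambda n)^{1/2}/\lambda_A$ in the proof of [1, Theorem 5] equals $1/2$ here. This affects that formula only, and not the theorem as stated.

## VI. Conclusion

For a continuous, strictly positive definite kernel on a compact embedded manifold, the PE criterion and the error bounds of [1] follow from one sampling inequality. Taking its infimum over the balls gives the PE criterion. The same inequality excludes nonzero unforced error motions that conserve energy over a window. Compactness and variation of constants then give exponential decay up to a residual controlled by the approximation error and the dead-zone width.
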